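\documentclass[11pt,reqno]{amsart}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Th}{\Theta}
\newcommand{\fTh}{f_{\Theta}}
\newcommand{\PhiTh}{\Phi_{\Theta}}
\newcommand{\PTh}{P_{\Theta}}
\newcommand{\RTh}{R_{\Theta}}
\newcommand{\rhoT}{\rho_T}
\newcommand{\That}{\hat{T}}
\newcommand{\ghat}{\hat{\gamma}}
\newcommand{\tauhat}{\hat{\tau}}

\begin{document}

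\title[Learned limit cycles via an affine flight time]{Long-Time Approximation of Limit Cycles:\\ A Short Proof via an Affine Flight Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Floquet theorem of Li and Matzakos for learned flows near a stable limit cycle. The theorem draws three conclusions from accuracy $\varepsilon$ over one period: the cycle persists, nearby trajectories approach it exponentially up to $O(\varepsilon)$, and the trajectory error grows at most linearly in time. The original argument compares two Poincar\'e maps through eight lemmas. We instead run both flows for the same prescribed time, an affine function of the initial state. This moves the trivial Floquet multiplier from one to zero, so the two resulting maps contract a common full-dimensional ball. The three conclusions then follow from the Banach fixed point theorem and a geometric series. The proof also shows that the contraction certificate of the original statement serves only to specify a decay rate.
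\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Problem statement and motivation}
A model of an oscillator is usually fitted on a few periods and then run for many more. Let the target $\dot x=f(x)$ have a hyperbolic stable limit cycle $\Gamma$ of period $\That$. Suppose that the flow $\PhiTh$ of a learned autonomous field $\fTh$ stays within $\varepsilon$ of the target flow $\Phi_f$ for about one period, from every state near $\Gamma$. Gr\"onwall's inequality allows this error to grow exponentially afterwards. Li and Matzakos \cite[\S4.2, Theorem~4.13]{LM26} prove that in fact
\begin{equation}\label{eq:intro-linear}
  \norm{\PhiTh(t;x_0)-\Phi_f(t;x_0)}\;\leq\;C\varepsilon\Bigl(1+\frac{t}{\That}\Bigr),
  \qquad t\geq0,
\end{equation}
and that $\fTh$ has a unique, exponentially attracting cycle near $\Gamma$. They assume a $C^2$ bound on $\fTh$ and a \emph{certificate} $\rho(D\PTh(p))\leq\rho_*<1$. Here $\rho$ denotes the spectral radius, and $\PTh$ is the learned first-return map to a section through a point $p\in\Gamma$.

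Much of their proof is spent on the section. Return times are defined implicitly and differ between the two flows, and each trajectory must be shown to wind around the cycle and cross a small disc transversally. The section is there to remove the multiplier $1$, which prevents the time-$\That$ map from contracting. The purpose of this paper is to remove that multiplier by an explicit formula.

\subsection{Main results}
We obtain the following results.

\begin{itemize}
\item \emph{An explicit contraction.}
Run either flow from $x$ for the time
\[
  \tauhat(x)\;=\;\That-\frac{\langle f(p),\,x-p\rangle}{\norm{f(p)}^2},
\]
so that a state ahead of $p$ travels slightly less than a period, and a state behind $p$ slightly more. For small $\varepsilon$, both resulting maps contract the same ball of $\R^d$ around $p$, in the same norm (Lemma~\ref{lem:contraction}).

\item \emph{Long-time approximation without a certificate.}
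Persistence of the cycle, transverse contraction and the bound \eqref{eq:intro-linear} follow from that lemma. The contraction factor may be any number between the transverse Floquet radius of the target and $1$ (Theorem~\ref{thm:main}).

\item \emph{The certified theorem.}
For small $\varepsilon$ the certificate makes $(1+\rho_*)/2$ an admissible factor (Proposition~\ref{prop:cert}). This yields \cite[Theorem~4.13]{LM26} in full, with the same rate and the same dependence of the constants (Corollary~\ref{cor:LM}).
\end{itemize}

\subsection{Novelties}
The proof in \cite{LM26} rests on Lemmas~4.5, 4.7--4.12 and~A.1 of that paper, and on the chain of radii in its Table~A.1. Three features of the present argument account for the reduction.

First, the maps are given by a formula. Their $\varepsilon$-closeness is then the hypothesis itself, and no return times have to be constructed or compared. Second, they act on a set with nonempty interior. A trajectory near the cycle enters it by continuous dependence on the initial state, which replaces the tubular coordinates and the winding and hitting lemmas. Third, the contraction comes from the target alone. One norm, adapted to one matrix, replaces adapted norms that must be uniform over all certified matrices. The return map appears only at the end, where we compute its derivative at $p$ in order to interpret the certificate.

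\subsection{Related works}
The argument touches three subjects: learned periodic dynamics, error growth in numerical integration, and the classical theory of periodic orbits.

The closest work is \cite{LM26}. We keep its division of the error into a bounded difference of iterates and a growing difference of clocks: estimate \eqref{eq:track} below is the analogue of its Lemmas~4.11 and~4.12. Our Lemma~\ref{lem:interp} is Landau's interpolation inequality \cite{Landau}, which \cite{LM26} uses for other purposes in its Lemma~4.5 and Proposition~4.21. Under the hypothesis that the \emph{fields} are $C^1$-close, the certificate is derived in \cite[Proposition~4.16]{LM26}; see also \cite[Proposition~A.5]{Matzakos26}.

For numerical integrators, linear error growth near an attracting hyperbolic cycle was established by Cano and Sanz-Serna \cite{CanoSanzSerna}, and by Viswanath \cite{Viswanath} through Lyapunov stability theory. These results are the counterparts of \eqref{eq:intro-linear} for discretization errors.

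Stability and persistence of a hyperbolic cycle are classical \cite{Chicone,Hartman}. Comparing neighboring trajectories after a change of clock also underlies moving Poincar\'e sections \cite{Leonov} and transverse contraction criteria \cite{ManchesterSlotine}. The linear form in $\tauhat$ is the usual phase condition of shooting methods, as in \cite{Lust}. Its effect on the monodromy matrix is the rank-one deflation of Wielandt and Brauer \cite{Brauer}. None of these ingredients is new; our contribution is the short proof obtained by placing the phase condition in the flight time.

\subsection{Organization}
Section~\ref{sec:prelim} contains the hypotheses and the interpolation lemma. Section~\ref{sec:affine} introduces the two maps, states the main theorem, and treats the certificate. Section~\ref{sec:conclusions} discusses what remains open. All proofs are given in Appendix~\ref{app:proofs}, and none of them invokes a result of \cite{LM26}.

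\section{Preliminaries: the target cycle and the learned flow}\label{sec:prelim}

Section~\ref{ssec:setting} restates the autonomous setting of \cite[\S4.1]{LM26}. Section~\ref{ssec:interp} observes that closeness of the flows extends to their first derivatives.

\subsection{Setting and assumptions}\label{ssec:setting}
Let $f\in C^2(\R^d;\R^d)$, $d\geq2$, and let $\ghat$ be a nonconstant periodic solution of $\dot x=f(x)$, with least period $\That$ and image $\Gamma$. We write $\norm{\cdot}$ for the Euclidean norm and $\dist_H$ for the Hausdorff distance, and we set
\[
  p:=\ghat(0),\qquad
  N_r:=\{x:\dist(x,\Gamma)\leq r\},\qquad
  \ell(w):=\frac{\langle f(p),w\rangle}{\norm{f(p)}^2}.
\]
The monodromy matrix $M:=D_x\Phi_f(\That;p)$ satisfies $Mf(p)=f(p)$, as one sees by differentiating $\Phi_f(\That;\ghat(s))=\ghat(s)$ at $s=0$. In the splitting $\R^d=\R f(p)\oplus\ker\ell$ it therefore has the form
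\begin{equation}\label{eq:block}
  M=\begin{pmatrix}1&*\\0&M^\perp\end{pmatrix},
  \qquad
  M^\perp w=Mw-\ell(Mw)f(p)\quad(w\in\ker\ell).
\end{equation}
The eigenvalues of $M^\perp$ are the nontrivial Floquet multipliers, and $\rhoT(f):=\rho(M^\perp)$ is the transverse Floquet radius.

\begin{assumption}[stable cycle]\label{asm:true}
$\rhoT(f)<1$.
\end{assumption}

Fix any $r_1>0$ such that $\Phi_f$ is defined on $Q:=[0,\That+2]\times N_{2r_1}$.

\begin{assumption}[learned field]\label{asm:learned}
The field $\fTh\in C^2(\R^d;\R^d)$ and its derivatives of orders one and two are bounded by $B$. Its one-period error is denoted by
\[
  \varepsilon\;:=\;\sup_{(t,x)\in Q}\norm{\PhiTh(t;x)-\Phi_f(t;x)}.
\]
\end{assumption}

This is \cite[Assumption~4.4]{LM26} for an autonomous field. There the bound is imposed on a tube $N_{\delta_0}$ and made global by a cutoff, whose cost is absorbed in $B$, and $r_1$ is a particular radius determined by $(f,\ghat,\delta_0)$.

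The letter $C$ denotes constants that may change from line to line. They depend only on $(f,\ghat,r_1,B)$ and, once it has been chosen, on the factor $\lambda$ of Section~\ref{sec:affine}. ``Small $\varepsilon$'' means $\varepsilon$ below a positive threshold with the same dependence. Gr\"onwall's inequality and the bound on the speed give, for all $x,y\in\R^d$, $u\in[0,\That+1]$ and $s,t\geq0$,
\begin{equation}\label{eq:lip}
  \norm{\PhiTh(u;x)-\PhiTh(u;y)}\leq C\norm{x-y},
  \qquad
  \norm{\PhiTh(t;x)-\PhiTh(s;x)}\leq B\abs{t-s}.
\end{equation}

\subsection{Closeness of the derivatives}\label{ssec:interp}
The bound on $D^2\fTh$ is used only in the next lemma, where $D$ is the derivative in $(t,x)$ jointly.

\begin{lemma}[interpolation]\label{lem:interp}
Under Assumption~\ref{asm:learned}, if $\varepsilon\leq\min(1,r_1^2)$, then
\[
  \norm{D\PhiTh-D\Phi_f}\;\leq\;C\sqrt{\varepsilon}
  \qquad\text{on }[0,\That+1]\times N_{r_1}.
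\]
\end{lemma}

This is one Taylor expansion; see Appendix~\ref{app:lemmas}.

\section{The affine flight-time strategy}\label{sec:affine}

This section replaces the first-return maps by two explicit maps. Their contraction property, Lemma~\ref{lem:contraction}, leads directly to Theorem~\ref{thm:main}. Corollary~\ref{cor:LM} then recovers the certified statement.

\subsection{The two maps}
For $x$ near $p$ define
\begin{equation}\label{eq:maps}
  \tauhat(x):=\That-\ell(x-p),\qquad
  R_f(x):=\Phi_f(\tauhat(x);x),\qquad
  \RTh(x):=\PhiTh(\tauhat(x);x).
\end{equation}
Iterates of these maps are samples of trajectories, and a fixed point is the initial state of a periodic solution. We have $R_f(p)=p$, and the chain rule and \eqref{eq:block} give
\begin{equation}\label{eq:deflation}
  A:=DR_f(p)=M-f(p)\,\ell=\begin{pmatrix}0&*\\0&M^\perp\end{pmatrix},
  \qquad\text{so that}\qquad \rho(A)=\rhoT(f).
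\end{equation}
The trivial multiplier has become $0$, and the others are unchanged.

\begin{lemma}[a common contracting ball]\label{lem:contraction}
Let Assumptions~\ref{asm:true} and~\ref{asm:learned} hold, and let $\lambda\in(\rhoT(f),1)$. There are a norm $\norm{\cdot}_*$ on $\R^d$ and a closed $\norm{\cdot}_*$-ball $U\subset N_{r_1}$ of positive radius centered at $p$, both determined by $(f,\ghat,r_1,\lambda)$, such that for small $\varepsilon$:
\begin{enumerate}
\item[\textup{(i)}] $\abs{\tauhat-\That}\leq\min(1,\That/2)$ and $\norm{\RTh-R_f}\leq\varepsilon$ on $U$;
\item[\textup{(ii)}] $R_f$ and $\RTh$ map $U$ into itself and are $\lambda$-Lipschitz on $U$ for $\norm{\cdot}_*$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:lemmas} derives this from \eqref{eq:deflation} and Lemma~\ref{lem:interp}.

\subsection{Main theorem}
The following statement makes no stability assumption on the learned field.

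\begin{theorem}[long-time approximation near a stable cycle]\label{thm:main}
Let Assumptions~\ref{asm:true} and~\ref{asm:learned} hold, and let $\lambda\in(\rhoT(f),1)$. There are $\varepsilon_0,r_0>0$ and $C\geq1$, determined by $(f,\ghat,r_1,B,\lambda)$, such that the following hold whenever $\varepsilon\leq\varepsilon_0$, $x_0\in N_{r_0}$ and $t\geq0$.
\begin{enumerate}
\item[\textup{(i)}] \textbf{Orbit persistence.} The field $\fTh$ has a periodic orbit $\gamma_\Th\subset N_{r_0/2}$, and no other periodic orbit meets $N_{r_0}$. With $T_\Th$ its least period,
\[
  \dist_H(\gamma_\Th,\Gamma)\leq C\varepsilon,\qquad \abs{T_\Th-\That}\leq C\varepsilon .
\]
It is orbitally exponentially stable:
\begin{equation}\label{eq:stable}
  \dist\bigl(\PhiTh(t;x_0),\gamma_\Th\bigr)\;\leq\;C\lambda^{t/(\That+1)}\dist(x_0,\gamma_\Th).
\end{equation}
\item[\textup{(ii)}] \textbf{Transverse contraction.}
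\[
  \dist\bigl(\PhiTh(t;x_0),\Gamma\bigr)\;\leq\;C\Bigl(\lambda^{t/(\That+1)}\dist(x_0,\Gamma)+\varepsilon\Bigr).
\]
\item[\textup{(iii)}] \textbf{Linear bound.}
\[
  \norm{\PhiTh(t;x_0)-\Phi_f(t;x_0)}\;\leq\;C\varepsilon\Bigl(1+\frac{t}{\That}\Bigr).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof, which runs as follows. The fixed point of $\RTh$ generates $\gamma_\Th$, and convergence to it gives \eqref{eq:stable} and (ii). The iterates of $R_f$ and $\RTh$ stay $O(\varepsilon)$ apart. Both clocks advance by the same affine function of these iterates, so after $n$ steps they differ by $O(n\varepsilon)$, which gives (iii).

\subsection{Certification}
It remains to express the rate through the certificate. Let $\Sigma:=p+\ker\ell$, and fix a radius $r>0$, independent of $\fTh$, for which the disc $\Sigma_r:=\{x\in\Sigma:\norm{x-p}\leq r\}$ meets $\Gamma$ only at $p$. For $x\in\Sigma$ near $p$, let $\tau_\Th(x)$ be the first positive time at which $\PhiTh(\cdot;x)$ lies in $\Sigma_r$. The first-return map is $\PTh(x):=\PhiTh(\tau_\Th(x);x)$.

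\begin{proposition}[the certificate measures the target]\label{prop:cert}
Under Assumption~\ref{asm:learned}, the map $\PTh$ is defined and $C^1$ near $p$ once $\varepsilon$ is small enough. Moreover $\rho(D\PTh(p))\to\rhoT(f)$ as $\varepsilon\to0$, uniformly over all learned fields with the bound $B$.
\end{proposition}

\begin{corollary}[the theorem of Li and Matzakos]\label{cor:LM}
Let Assumptions~\ref{asm:true} and~\ref{asm:learned} hold, with the radii $r_1$ and $r$ chosen as in \cite{LM26}, and suppose that $\rho(D\PTh(p))\leq\rho_*<1$. Then the conclusions of Theorem~\ref{thm:main} hold with $\bar\rho:=(1+\rho_*)/2$ in place of $\lambda$, and with $\varepsilon_0,r_0,C$ determined by $(f,\ghat,\delta_0,B,\rho_*)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:cert}. The proposition also shows that the certificate holds automatically, for any $\rho_*\in(\rhoT(f),1)$, when $\varepsilon$ is small enough.

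\section{Conclusions and perspectives}\label{sec:conclusions}

We close with the scope of the result and one question.

\subsection{Conclusions}
An affine flight time reduces the Floquet theorem of \cite{LM26} to the comparison of two nearby contractions of a ball. Under a fixed $C^2$ bound, a sufficiently accurate autonomous model inherits its stability from the target. This does not make the certificate useless in practice, since a trained model may have an error well above $\varepsilon_0$. The model predictive results of \cite{LM26} and its results for time-periodic fields are separate statements, which we have not revisited.

\subsection{Perspectives}
Like the original proof, ours does not evaluate $\varepsilon_0$. However, the norm and the ball in Lemma~\ref{lem:contraction} do not involve the learned field, so they could be computed before training.

\begin{problem}[effective thresholds]
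For the Stuart--Landau and van der Pol benchmarks of \cite{LM26}, obtain rigorous numerical values of $\varepsilon_0$ and $r_0$ as functions of $B$, and decide whether training can reach that accuracy.
\end{problem}

\appendix

\section{Proofs}\label{app:proofs}

The results are proved in the order in which they were stated. Beyond calculus, linear algebra and the Banach fixed point theorem, we use one standard fact: the flow of a $C^2$ field is jointly $C^2$ on its open domain, and its derivatives solve the variational equations \cite[Chapter~V]{Hartman}.

\subsection{\texorpdfstring{Proofs of Lemmas~\ref{lem:interp} and~\ref{lem:contraction}}{Proofs of the lemmas}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We have $\norm{\partial_t^2\PhiTh}\leq B^2$. The variational equations and Gr\"onwall's inequality give $\norm{D_x\PhiTh}\leq e^{Bt}$ and $\norm{D_x^2\PhiTh}\leq e^{2Bt}$. The second derivatives of $\Phi_f$ are bounded on the compact set $Q$. Hence $E:=\PhiTh-\Phi_f$ satisfies $\norm{E}\leq\varepsilon$ and $\norm{\partial_e^2E}\leq C$ on $Q$, for each coordinate vector $e$ of $\R^{1+d}$.

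For $\xi\in[0,\That+1]\times N_{r_1}$ and $0<h\leq\min(1,r_1)$, the segment from $\xi$ to $\xi+he$ lies in $Q$. Taylor's formula gives $\norm{\partial_eE(\xi)}\leq2\varepsilon/h+Ch$. Take $h=\sqrt\varepsilon$, or let $h\to0$ if $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $\mu:=(\rhoT(f)+\lambda)/2$. By \eqref{eq:deflation} we have $\rho(A)<\mu$, so
\[
  \norm{w}_*:=\sum_{k\geq0}\mu^{-k}\norm{A^kw}
\]
is a norm, and $\norm{Aw}_*\leq\mu\norm{w}_*$. By continuity, there is $a>0$ such that $U:=\{x:\norm{x-p}_*\leq a\}$ lies in $N_{r_1}$, and such that $\abs{\tauhat-\That}\leq\min(1,\That/2)$ and $\norm{DR_f}_*\leq(\mu+\lambda)/2$ on $U$.

The affine map $x\mapsto(\tauhat(x),x)$ sends $U$ into $[0,\That+1]\times N_{r_1}$. The definition of $\varepsilon$ therefore completes (i), and Lemma~\ref{lem:interp} gives $\norm{D\RTh-DR_f}_*\leq C\sqrt\varepsilon$ on $U$. For small $\varepsilon$, both maps are thus $\lambda$-Lipschitz on the convex set $U$. Each moves $p$ by at most $\varepsilon$, so each sends $U$ into the concentric ball of radius $\lambda a+C\varepsilon$. This radius is at most $a$ for small $\varepsilon$.
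\end{proof}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:main}}{Proof of the main theorem}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $U$ and $\norm{\cdot}_*$ from Lemma~\ref{lem:contraction}. Passing between $\norm{\cdot}$ and $\norm{\cdot}_*$ costs a factor $C$. No constant below depends on $r_0$ or $\varepsilon_0$.

\emph{Step 1: the learned cycle.}
Let $x^*\in U$ be the fixed point of $\RTh$, and put $T_\Th:=\tauhat(x^*)$. The solution through $x^*$ has period $T_\Th$; call its image $\gamma_\Th$. From $\norm{x^*-p}_*\leq\lambda\norm{x^*-p}_*+\norm{\RTh(p)-R_f(p)}_*$ we obtain
\[
  \norm{x^*-p}\leq C\varepsilon,\qquad
  \abs{T_\Th-\That}=\abs{\ell(x^*-p)}\leq C\varepsilon .
\]
By \eqref{eq:lip} and the definition of $\varepsilon$,
\begin{equation}\label{eq:orbits}
  \norm{\PhiTh(u;x^*)-\ghat(u)}\;\leq\;C\norm{x^*-p}+\varepsilon\;\leq\;C\varepsilon,
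  \qquad u\in[0,\That+1].
\end{equation}
This interval contains a full period of both curves, so $\dist_H(\gamma_\Th,\Gamma)\leq C\varepsilon$.

If the solution were constant, or had least period $T_\Th/k$ with $k\geq2$, it would return to $x^*$ at some time $u\in[T_\Th/3,T_\Th/2]\subset[\That/6,3\That/4]$. Then \eqref{eq:orbits} would give $\norm{\ghat(u)-p}\leq C\varepsilon$. This is impossible for small $\varepsilon$, because $\ghat\neq p$ on the latter compact interval. Hence $\gamma_\Th$ is a periodic orbit of least period $T_\Th$.

\emph{Step 2: sampling the two trajectories.}
Let $r_0\leq r_1$, $x_0\in N_{r_0}$, and $\Delta:=\dist(x_0,\gamma_\Th)\leq r_0+C\varepsilon$. Choose $q\in\gamma_\Th$ with $\norm{x_0-q}=\Delta$, and $\sigma\in[0,T_\Th)$ with $\PhiTh(\sigma;q)=x^*$. The points $y_0:=\PhiTh(\sigma;x_0)$ and $z_0:=\Phi_f(\sigma;x_0)$ satisfy
\[
  \norm{y_0-x^*}\leq C\Delta,\qquad \norm{y_0-z_0}\leq\varepsilon ,
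\]
so both lie within $C(r_0+\varepsilon)$ of $p$. Fix $r_0$, and then $\varepsilon_0$, so small that this forces $y_0,z_0\in U$ and that $\gamma_\Th\subset N_{r_0/2}$. Define
\[
  y_n:=\RTh^n(y_0),\qquad z_n:=R_f^n(z_0),\qquad
  s_n:=\sigma+\sum_{k<n}\tauhat(y_k),\qquad
  t_n:=\sigma+\sum_{k<n}\tauhat(z_k).
\]
All iterates lie in $U$, so both clocks have increments in $[\That/2,\That+1]$. By \eqref{eq:maps}, $y_n=\PhiTh(s_n;x_0)$ and $z_n=\Phi_f(t_n;x_0)$. Lemma~\ref{lem:contraction} gives $\norm{y_{n+1}-z_{n+1}}_*\leq\lambda\norm{y_n-z_n}_*+C\varepsilon$. Summing the geometric series, we find for all $n\geq0$
\begin{equation}\label{eq:track}
  \norm{y_n-z_n}\leq C\varepsilon,
  \qquad
  \abs{t_n-s_n}=\Bigl|\sum_{k<n}\ell(y_k-z_k)\Bigr|\leq Cn\varepsilon .
\end{equation}

\emph{Step 3: parts \textup{(i)} and \textup{(ii)}.}
For $t<\sigma$ we have $t<\That+1$, and \eqref{eq:stable} follows from \eqref{eq:lip} applied to $x_0$ and $q$. Otherwise choose $n$ with $s_n\leq t<s_{n+1}$, and put $u:=t-s_n\leq\That+1$. Then
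\[
  \dist\bigl(\PhiTh(t;x_0),\gamma_\Th\bigr)
  \leq\norm{\PhiTh(u;y_n)-\PhiTh(u;x^*)}
  \leq C\norm{y_n-x^*}\leq C\lambda^n\Delta .
\]
Since $t<(n+2)(\That+1)$, this proves \eqref{eq:stable}. If $x_0$ lies on a periodic orbit, its trajectory returns to $x_0$ at arbitrarily large times, so \eqref{eq:stable} forces $x_0\in\gamma_\Th$. This completes (i). Part (ii) follows from \eqref{eq:stable}, because the distances of any point to $\Gamma$ and to $\gamma_\Th$ differ by at most $C\varepsilon$.

\emph{Step 4: part \textup{(iii)}.}
For $t<\sigma$ the error is at most $\varepsilon$. Otherwise choose $n$ with $t_n\leq t<t_{n+1}$, and put $u:=t-t_n\leq\That+1$. We have $\Phi_f(t;x_0)=\Phi_f(u;z_n)$ and $\PhiTh(s_n+u;x_0)=\PhiTh(u;y_n)$. By \eqref{eq:lip} and \eqref{eq:track},
\begin{align*}
  \norm{\PhiTh(t;x_0)-\Phi_f(t;x_0)}
  &\leq\norm{\PhiTh(t_n+u;x_0)-\PhiTh(s_n+u;x_0)}\\
  &\quad+\norm{\PhiTh(u;y_n)-\PhiTh(u;z_n)}+\norm{\PhiTh(u;z_n)-\Phi_f(u;z_n)}\\
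  &\leq Cn\varepsilon+C\varepsilon+\varepsilon .
\end{align*}
Finally $n\That/2\leq t_n\leq t$, and (iii) follows.
\end{proof}

\subsection{\texorpdfstring{Proofs of Proposition~\ref{prop:cert} and Corollary~\ref{cor:LM}}{Proofs concerning the certificate}}\label{app:cert}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
All limits below come from the definition of $\varepsilon$ and Lemma~\ref{lem:interp}, so they are uniform in the learned field.

\emph{Step 1: the return time.}
Take any $\alpha\in(0,\min(1,\That/2))$ so small that $\ell(f(\ghat(t)))\geq1/2$ and $\norm{\ghat(t)-p}\leq r/2$ for $\abs{t}\leq\alpha$. As $\varepsilon\to0$ and $x\to p$ in $\Sigma$, the curve $c:=\PhiTh(\cdot;x)$ tends to $\ghat$ in $C^1([0,\That+1])$. It therefore eventually shares the following properties with $\ghat$:
\begin{itemize}
\item on $[0,\alpha]$, the function $\ell(c-p)$ starts at $0$ and has positive derivative;
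\item on $[\alpha,\That-\alpha]$, the curve avoids the compact set $\Sigma_r$;
\item on $[\That-\alpha,\That+\alpha]$, we have $\norm{c-p}<r$, and $\ell(c-p)$ has positive derivative and changes sign.
\end{itemize}
Thus $\tau_\Th(x)$ is the unique zero of $\ell(c-p)$ in the last interval. This zero is simple, so $\tau_\Th$ and $\PTh$ are $C^1$ by the implicit function theorem. Since $\alpha$ can be arbitrarily small, $\tau_\Th(p)\to\That$ as $\varepsilon\to0$.

\emph{Step 2: the derivative.}
Let $b$ and $J$ be the values of $\partial_t\PhiTh$ and $D_x\PhiTh$ at $(\tau_\Th(p),p)$. For $w\in\ker\ell$, the vector $D\PTh(p)w=Jw+(D\tau_\Th(p)w)\,b$ lies in $\ker\ell$. Hence
\[
  D\PTh(p)w\;=\;Jw-\frac{\ell(Jw)}{\ell(b)}\,b .
\]
By Step~1 and Lemma~\ref{lem:interp}, $(b,J)\to(f(p),M)$. Comparison with \eqref{eq:block} gives $D\PTh(p)\to M^\perp$, and the spectral radius is continuous.
\end{proof}

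\begin{proof}[Proof of Corollary~\ref{cor:LM}]
By Proposition~\ref{prop:cert}, there is a threshold for $\varepsilon$ below which $\rhoT(f)<\rho(D\PTh(p))+(\bar\rho-\rho_*)$. If no certified field has an error below this threshold, there is nothing to prove. Otherwise $\rhoT(f)<\bar\rho<1$, and Theorem~\ref{thm:main} applies with $\lambda=\bar\rho$. The radii $r_1$ and $r$ of \cite{LM26} are determined by $(f,\ghat,\delta_0,B)$, so the threshold and the constants have the stated dependence.
\end{proof}

\end{document}
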